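\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}

\title{A short derivation of the Hamiltonian\\
of a generalised Jackson network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Puhalskii's formula for the Hamiltonian
associated with large deviations of queue lengths in a generalised
Jackson network. The supremum that defines the Hamiltonian is split over
the stations and each part is maximised explicitly. No minimax or duality
theorem is needed. The interarrival and service times are only required
to be positive and to have finite means. The functions in the formula are
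defined as generalised inverses, so that moment generating functions that
stay finite at the boundary of their domains are covered too.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The exponential rate at which the probability of long queues in a stable
network decays is given by a quasipotential, which is the least action
needed to reach a given state from the origin. For generalised Jackson
networks (GJN) with light tails, subject to regularity conditions, the
action is identified in the Large Deviation Principle (LDP) of Puhalskii
\cite{Puh07}. Lelarge \cite{Lel} arrives at the same functional for
networks with autonomous service. For the Markov case, see also Atar and
Dupuis \cite{AD} and Ignatiouk--Robert \cite{IR}. The Lagrangian of a GJN
is implicit, being an infimum over arrival rates, departure rates and
routing matrices subject to flow balance. Its convex conjugate, the
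Hamiltonian, has an explicit form. That form was found in Puhalskii
\cite{Puh19} for Jackson networks and in Puhalskii
\cite[Theorem 2.1]{Puh26} for GJN. The purpose of this note is to give a
simpler proof of the latter theorem.

Both \cite{Puh19} and \cite{Puh26} begin by representing the Lagrangian
as a supremum over momenta. In \cite{Puh26}, this involves four families
of dual variables, the minimax theorem, Lagrange multipliers and a
subdifferential calculation. A separate proof of convexity is then needed
in order to pass to the Hamiltonian. We evaluate the Hamiltonian from its
definition, which makes all those steps unnecessary. The supremum over
velocities removes the flow balance constraint, and nothing else ties the
stations together. At each station, the best routing is an exponential
tilt of the original one and the best rates are found by drawing a
tangent. An empty station is reduced to a nonempty one by letting it
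discard service capacity at no cost.

The ingredients have precedents. The first step is the usual rule for
conjugating a constrained infimum, cf.\ Rockafellar
\cite[Theorem 16.3]{Roc}. The routing step is the Gibbs variational
formula, see, e.g., Dupuis and Ellis \cite[Proposition 1.4.2]{DE}. That
the cumulant of a counting process is obtained by inverting the cumulant
of the times between events is known from Glynn and Whitt \cite{GW}, see
also Puhalskii and Whitt \cite{PW}. The function that turns out to be the
Hamiltonian in the interior of the orthant appears in Miyazawa
\cite[Section 2.4]{Miy}, where it comes from a martingale construction.
A minimisation over the fraction of busy time, which is akin to our
treatment of empty stations, is used in Puhalskii \cite{Puh25}. The proof
of the theorem below does not invoke any of these results.

Section \ref{sec:ham} contains the definitions and the statement of the
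theorem. Section \ref{sec:one} uses a single station to explain two points
in the definitions. The proof is given in Appendix \ref{sec:proof}.

\section{The Lagrangian and Hamiltonian}
\label{sec:ham}

We keep to the notation of \cite{Puh26}. The network has single server
stations indexed by $\mathcal K=\{1,\ldots,K\}$. At station $k$, exogenous
interarrival times are distributed as $\xi_k$ and service times are
distributed as $\eta_k$. A customer served at $k$ moves to $l$ with
probability $p_{kl}$. The matrix $P=(p_{kl})$ belongs to the set
$\mathbb S_+^{K\times K}$ of row--substochastic matrices. Our only
hypothesis is that
\begin{equation}
\label{eq:hyp}
\xi_k>0\text{ and }\eta_k>0\text{ a.s.},\qquad
\E\xi_k<\infty,\qquad \E\eta_k<\infty,\qquad k\in\mathcal K.
\end{equation}
We write $\lambda_k=1/\E\xi_k$, $\mu_k=1/\E\eta_k$ and $u^+=\max(u,0)$.

Let $\beta_k=\sup\{s:\E e^{s\xi_k}<\infty\}$ and
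$\gamma_k=\sup\{s:\E e^{s\eta_k}<\infty\}$. The costs of arrivals at rate
$a_k\ge0$ and of service at rate $d_k\ge0$ are
\[
\psi_k^A(a_k)=\sup_{s<\beta_k}\bigl(s-a_k\ln\E e^{s\xi_k}\bigr),\qquad
\psi_k^S(d_k)=\sup_{s<\gamma_k}\bigl(s-d_k\ln\E e^{s\eta_k}\bigr).
\]
The outside of the network is given index $0$. Thus, for
$r\in\mathbb S_+^{K\times K}$ with rows $r_k$, we put
$r_{k0}=1-\sum_{l=1}^Kr_{kl}$, and likewise for $P$. With
$\pi(u)=u\ln u-u+1\ge0$ and $0\ln0=0$, the cost of routing according to
$r_k$ is the relative entropy
\begin{equation}
\label{eq:R}
\psi_k^R(r_k)=\sum_{l=0}^K\pi\Bigl(\frac{r_{kl}}{p_{kl}}\Bigr)p_{kl}
=\sum_{l=0}^Kr_{kl}\ln\frac{r_{kl}}{p_{kl}}\,.
\end{equation}
A term with $p_{kl}=0$ is read as $0$ if $r_{kl}=0$ and as $\infty$ if
$r_{kl}>0$. Elsewhere, $0\cdot\infty=0$.

Let $J\subset\mathcal K$ be the set of empty stations and let
$J^c=\mathcal K\setminus J$. For
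$(a,d,r)\in\R_+^K\times\R_+^K\times\mathbb S_+^{K\times K}$, the total cost
is
\[
\psi_J(a,d,r)=\sum_{k=1}^K\psi_k^A(a_k)
+\sum_{k\in J}\psi_k^S(d_k)1_{\{d_k>\mu_k\}}
+\sum_{k\in J^c}\psi_k^S(d_k)+\sum_{k=1}^Kd_k\psi_k^R(r_k).
\]
For a column vector $y\in\R^K$ and a row vector $\theta\in\R^K$, the
Lagrangian and the Hamiltonian are
\begin{equation}
\label{eq:LH}
L_J(y)=\inf_{(a,d,r):\ y=a+(r^T-I)d}\psi_J(a,d,r),\qquad
H_J(\theta)=\sup_{y\in\R^K}\bigl(\theta y-L_J(y)\bigr).
\end{equation}

Finally, let
\[
h_k(\theta)=e^{-\theta_k}\Bigl(\sum_{l=1}^K(e^{\theta_l}-1)p_{kl}+1\Bigr)-1
\]
and let functions $f_k$ and $g_k$ on $(-1,\infty)$ be given by
\begin{equation}
\label{eq:fg}
\begin{aligned}
f_k(e^t-1)\lambda_k&=-\sup\{s\in\R:\ \ln\E e^{s\xi_k}\le-t\},\\
g_k(e^t-1)\mu_k&=-\sup\{s\in\R:\ \ln\E e^{s\eta_k}\le-t\},
\end{aligned}
\qquad t\in\R.
\end{equation}
In \cite{Puh26}, these functions are introduced through the equations
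\begin{equation}
\label{eq:eqn}
\ln\E e^{-f_k(e^t-1)\lambda_k\xi_k}=-t,\qquad
\ln\E e^{-g_k(e^t-1)\mu_k\eta_k}=-t.
\end{equation}
The moment generating function of a positive random variable is strictly
increasing where it is finite. Hence, whenever an equation in
\eqref{eq:eqn} has a solution, that solution is the one given by
\eqref{eq:fg}. The next statement therefore contains Theorem 2.1 of
\cite{Puh26}.

\begin{theorem}
\label{the:main}
Suppose that \eqref{eq:hyp} holds. Then $f_k$ and $g_k$ are finite and,
for all $J\subset\mathcal K$ and $\theta\in\R^K$,
\begin{equation}
\label{eq:main}
H_J(\theta)=\sum_{k=1}^Kf_k(e^{\theta_k}-1)\lambda_k
+\sum_{k\in J}g_k\bigl(h_k(\theta)^+\bigr)\mu_k
+\sum_{k\in J^c}g_k\bigl(h_k(\theta)\bigr)\mu_k.
\end{equation}
\end{theorem}

For exponential times, $f_k(u)=g_k(u)=u$, and \eqref{eq:main} is the
formula of \cite{Puh19}.

\begin{remark}
The other hypotheses of \cite{Puh26}, such as subcriticality and the
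existence of exponential moments, serve to connect $L_J$ with the queue
lengths. They play no part in \eqref{eq:main}. We make no claim about an
LDP under \eqref{eq:hyp} alone.
\end{remark}

\section{One station}
\label{sec:one}

The two examples in this section are not used in the proof. In both,
$K=1$, $p_{11}=0$, and the service times are exponential with
$\mu_1>\lambda_1$.

The first example shows why we prefer \eqref{eq:fg} to \eqref{eq:eqn}. Let
$\xi_1$ have density $ce^{-u}(1+u)^{-2}$ on $\R_+$, where $c$ is a
normalising constant. The hypotheses of \cite{Puh26} are met. However,
$\E e^{\xi_1}=c$ and $\E e^{s\xi_1}=\infty$ for $s>1$, so the first
equation in \eqref{eq:eqn} has no solution when $t<-\ln c$. For such $t$,
\eqref{eq:fg} gives $f_1(e^t-1)\lambda_1=-1$, and \eqref{eq:main} holds
with this value. The same continuation by a constant is found in Miyazawa
\cite[Lemma 2.4]{Miy}.

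The second example concerns the terms in \eqref{eq:R} with
$p_{kl}=0<r_{kl}$. Our value $\infty$ is the one used in the proof in
\cite{Puh26}, where such a term is written as
$\sup_s(sr_{kl}-(e^s-1)p_{kl})$. One cannot apply the convention
$\infty\cdot0=0$ to it instead. Indeed, the routing cost would then be
$\pi(1-r_{11})$ and, for $\theta>0$,
\[
\max_{0\le r_{11}\le1}\bigl((r_{11}-1)\theta-\pi(1-r_{11})\bigr)
=e^{-\theta}-1>-\theta.
\]
The service term of the Hamiltonian would become
$(\exp(e^{-\theta}-1)-1)\mu_1$, which exceeds $h_1(\theta)\mu_1$, so
\eqref{eq:main} would fail even for the $M/M/1$ queue.

\appendix
\section{Proof of Theorem \ref{the:main}}
\label{sec:proof}

\begin{lemma}
\label{le:one}
Let $\zeta$ be an a.s.\ positive random variable with finite mean $1/m$.
Let $\Lambda(s)=\ln\E e^{s\zeta}$, $b=\sup\{s:\Lambda(s)<\infty\}$ and
\[
\psi(x)=\sup_{s<b}\bigl(s-x\Lambda(s)\bigr),\qquad
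G(t)=-\sup\{s:\Lambda(s)\le-t\}.
\]
Then, for every $t\in\R$, $G(t)$ is finite and
\begin{align}
\sup_{x\ge0}\bigl(tx-\psi(x)\bigr)&=G(t),\label{eq:busy}\\
\sup_{x\ge0}\bigl(tx-\psi(x)1_{\{x>m\}}\bigr)&=G(t^+).\label{eq:idle}
\end{align}
\end{lemma}

\begin{proof}
On $(-\infty,b)$, the cumulant $\Lambda$ is convex and differentiable,
with $\Lambda'>0$. Since $\zeta>0$ a.s., $\Lambda(s)\to-\infty$ as
$s\to-\infty$. By Jensen's inequality, $\Lambda(s)\ge s/m$. Therefore,
$\sigma=-G(t)$ is finite. Clearly, $\sigma\le b$.

If $s<\sigma$, then $\Lambda(s)\le-t$, so $\psi(x)\ge s+tx$ for $x\ge0$.
On letting $s\uparrow\sigma$, we get
\[
\psi(x)\ge\sigma+tx,\qquad x\ge0.
\]
To prove \eqref{eq:busy}, it remains to find $x$ for which equality holds.
If $\sigma=b$, take $x=0$. If $\sigma<b$, take $x=1/\Lambda'(\sigma)$. The
concave function $s-x\Lambda(s)$ then has zero derivative at $\sigma$, and
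$\Lambda(\sigma)=-t$ by continuity, so $\psi(x)=\sigma+tx$.

The function $\psi$ is convex as a supremum of affine functions. It is
nonnegative on $\R_+$, as one sees by letting $s\uparrow0$, and
$\psi(m)=0$ because $\Lambda(s)\ge s/m$. Hence, $\psi$ is nondecreasing on
$[m,\infty)$ and
\[
\psi(x)1_{\{x>m\}}=\min_{z\ge x}\psi(z),\qquad x\ge0.
\]
Consequently, the left--hand side of \eqref{eq:idle} equals
\[
\sup_{0\le x\le z}\bigl(tx-\psi(z)\bigr)
=\sup_{z\ge0}\bigl(t^+z-\psi(z)\bigr)=G(t^+).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:main}]
Every triple $(a,d,r)$ meets the constraint in \eqref{eq:LH} for exactly
one $y$, so
\[
H_J(\theta)=\sup_{(a,d,r)\in\R_+^K\times\R_+^K\times\mathbb S_+^{K\times K}}
\bigl(\theta a+\theta(r^T-I)d-\psi_J(a,d,r)\bigr).
\]
With $\theta_0=0$, we have
$\theta(r^T-I)d=\sum_{k=1}^Kd_k\sum_{l=0}^Kr_{kl}(\theta_l-\theta_k)$. Let
\[
R_k(r_k)=\sum_{l=0}^Kr_{kl}(\theta_l-\theta_k)-\psi_k^R(r_k).
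\]
Since the $a_k$, the $d_k$ and the rows $r_k$ vary independently,
\begin{equation}
\label{eq:split}
\begin{split}
H_J(\theta)={}&\sum_{k=1}^K\sup_{a_k}\bigl(\theta_ka_k-\psi_k^A(a_k)\bigr)
+\sum_{k\in J}\sup_{d_k,r_k}
\bigl(d_kR_k(r_k)-\psi_k^S(d_k)1_{\{d_k>\mu_k\}}\bigr)\\
&+\sum_{k\in J^c}\sup_{d_k,r_k}\bigl(d_kR_k(r_k)-\psi_k^S(d_k)\bigr).
\end{split}
\end{equation}

Define $t_k$ and a probability vector $(\tilde p_{kl})_{l=0}^K$ by
\[
e^{t_k}=\sum_{l=0}^Kp_{kl}e^{\theta_l-\theta_k}=1+h_k(\theta),\qquad
\tilde p_{kl}=p_{kl}e^{\theta_l-\theta_k-t_k}.
\]
By \eqref{eq:R}, with the same reading of the terms where $p_{kl}=0$,
\[
R_k(r_k)=t_k-\sum_{l=0}^Kr_{kl}\ln\frac{r_{kl}}{\tilde p_{kl}}
=t_k-\sum_{l=0}^K\pi\Bigl(\frac{r_{kl}}{\tilde p_{kl}}\Bigr)\tilde p_{kl}
\le t_k,
\]
and equality holds for $r_{kl}=\tilde p_{kl}$. As $d_k\ge0$, maximising
over $r_k$ in \eqref{eq:split} replaces $R_k(r_k)$ with $t_k$.

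We now apply Lemma \ref{le:one} to $\xi_k$ and $\eta_k$. By \eqref{eq:fg},
the summands in the three sums in \eqref{eq:split} are the finite numbers
\[
f_k(e^{\theta_k}-1)\lambda_k,\qquad g_k(e^{t_k^+}-1)\mu_k
\qquad\text{and}\qquad g_k(e^{t_k}-1)\mu_k,
\]
respectively. Since $e^{t_k}-1=h_k(\theta)$ and
$e^{t_k^+}-1=h_k(\theta)^+$, this is \eqref{eq:main}.
\end{proof}

The representation of the Lagrangian that serves as an intermediate step
in \cite{Puh26} has not been needed. Since it is useful in its own right,
we show how to recover it from the theorem.

\begin{corollary}
Under \eqref{eq:hyp}, $L_J(y)=\sup_\theta(\theta y-H_J(\theta))$, with
$H_J$ given by \eqref{eq:main}.
\end{corollary}

\begin{proof}
A proper, convex and lower semicontinuous function on $\R^K$ equals its
second conjugate, see Rockafellar \cite[Theorem 12.2]{Roc}. The function
$L_J$ is proper, for $\psi_J\ge0$ and $\psi_J$ vanishes when
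$a_k=\lambda_k$, $d_k=\mu_k$ and $r=P$. The functions $\psi_k^A$,
$\psi_k^S$, $\psi_k^R$ and
$\psi_k^S(d_k)1_{\{d_k>\mu_k\}}=\psi_k^S(\max(d_k,\mu_k))$ are
nonnegative, convex and lower semicontinuous. In the variables $a_k$,
$d_k$ and $w_k=d_kr_k$, the constraint in \eqref{eq:LH} is linear and
$\psi_J$ is convex, since $d_k\psi_k^R(w_k/d_k)$, read as $0$ for $d_k=0$,
is the perspective of a convex function. Hence, $L_J$ is convex. Next,
$\psi_J$ is lower semicontinuous in $(a,d,r)$, and its level sets are
bounded because $\psi(x)\ge x|\Lambda(-1)|-1$ in Lemma \ref{le:one}. They
are therefore compact. So are the level sets of $L_J$, which are their
images under the continuous map $(a,d,r)\mapsto a+(r^T-I)d$.
\end{proof}

\end{document}
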